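# Noticing That a Subspace Has Moved: Scalar Probes Beyond the Logarithmic Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank bandit has to notice when its subspace moves. It sees one scalar per probe, and its state keeps changing even while the subspace stays put. Existing delay guarantees grow like $\log\gamma$, where $\gamma$ is the mean time to a false alarm. We ask how small the delay can be when the current subspace is known and each probe may depend on earlier answers. We use the model of Khosravi and Huo [1], with rank $r$, dimension $d$, and a change that puts variance at least $1/\nu$ in a new direction.

**(i) Detection boundary.** For a tilt of the subspace, the minimax expected delay is, up to constants,
$$r\nu\log\log\gamma+\nu\sqrt{\log\gamma}+\frac{\nu\log\gamma}{d}.$$
With non-adaptive probes it is $r\nu\log\gamma$. Allowing arbitrary changes of subspace alters only the coefficient $r\nu$.

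**(ii) Algorithm.** A truncated power iteration followed by two tests attains the boundary. It needs no knowledge of the latent dynamics, and its false-alarm guarantee holds under arbitrary drift inside the subspace.

**(iii) Exact constant.** For rank one and independent states, we identify a range of $\gamma$ in which the optimal delay is $(4+o(1))\,\nu\sqrt{\log\gamma}$.

## 1 Introduction

In the bandit model of Khosravi and Huo [1], the reward parameter follows a linear dynamical system inside a low-dimensional subspace. That subspace occasionally jumps. Their learner watches for jumps by paying for isotropic probes and comparing two estimates of a second-moment matrix. Their analysis asks for a window of order $d^4$ probes, times a logarithm of the horizon and confidence level.

A learner that has been exploiting a subspace knows where the signal should be absent. It can probe there, and turn its probes toward anything suspicious. How quickly can such a learner raise an alarm?

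**Where the literature stops.** The classical theory fixes the problem and sends $\gamma\to\infty$. The optimal delay is then asymptotic to $\log\gamma$ divided by a Kullback–Leibler divergence [2, 3]. With controlled sensing, the divergence is that of the best probe, as though the change were known in advance [5]. In our problem this describes the delay only when $\log\gamma\gtrsim d^2$. For smaller $\gamma$, the cost of finding a useful probe dominates.

**This work.** We determine that cost. Two scalar-probing experiments multiply a vector by an unknown covariance block and by its transpose. The alignment of a probe with the change can therefore grow exponentially for a while, and so can the evidence per probe. This is why $\log\gamma$ units of evidence can be collected in time proportional to $\log\log\gamma$. We also prove that no strategy is faster.

**Contributions.**

- **(i) Detection boundary (Theorem 2.1).** We give matching bounds for adaptive and non-adaptive probes, with no hidden logarithmic factors.
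- **(ii) Algorithm (Theorem 4.1).** The optimal detector uses random sketches and matrix–vector products. Its delay bound does not grow with $d$.
- **(iii) Exact constant (Theorem 4.3).** In a square-root regime, it is optimal to spend half the time aiming a probe and half the time using it.

**Related work.** Subspace changes have been studied with full observations [7] and non-adaptive sketches [8]. For adaptive sensing, [4, 5, 6] give delay bounds proportional to $\log\gamma$. Adaptive tests with a fixed budget appear in [9, 10].

Our search step is a noisy power method [11]. Such methods were applied to scalar or compressed feedback in [12, 13], and combined with sketching in [14].

Our lower bound plays alignment against information, following [15, 16]. The trajectory bounds of [16] lose logarithmic factors, which would conceal the effect studied here. We avoid that loss by bounding mutual information through a log-Sobolev inequality, an idea taken from [17].

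To our knowledge, neither the iterated-logarithm law nor a tight finite-$\gamma$ delay for this problem was known.

## 2 Setting and the detection boundary

Throughout,
$$1\le r\le d/4,\qquad 1/d\le\lambda\le 1/r,\qquad 0<\Delta\le 1/2,\qquad \kappa\ge2 .$$
The constants $c,C$, and those implicit in $\asymp$, depend only on $\kappa$. Matrix norms are operator norms.

**Probes.** At time $t$ the detector chooses $u_t\in\mathbb R^d$ with $\|u_t\|\le\sqrt d$, the probe norm of [1]. It observes
$$y_t=u_t^\top\theta_t+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. } N(0,1).$$
The state process, the noise and the detector's randomization are independent. The detector is *non-adaptive* if its probes depend only on its randomization.

**Before the change.** For $t\le\tau$, the states form an arbitrary sequence in a known $r$-dimensional subspace $S$. Let $B$ be an orthonormal basis of $S$, and put $Q=I-BB^\top$.

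**After the change.** For $t>\tau$,
$$\theta_t=B'w_t,\qquad w_t=Aw_{t-1}+\eta_t .$$
Here $B'$ has $r'\le2r$ orthonormal columns. The process $w_t$ is stationary, centered, Gaussian and independent of the earlier states. Its innovations are i.i.d., and
$$\operatorname{Cov}(\eta_t)\succeq\lambda I,\qquad \Gamma:=\operatorname{Cov}(w_t)\preceq\kappa\lambda I .$$
The detector knows $\lambda,\Delta,\kappa$, but not $\tau,B',A,\Gamma$. The upper limit on $\lambda$ keeps $\mathbb E\|\theta_t\|^2$ bounded. The lower limit lets a probe raise one latent direction to the noise level.

The size of the change is $s=\|QB'\|$. When $r'=r$, this is the projector distance used in [1]. Put $\nu=1/(\lambda\Delta^2)$. We consider two classes, each with a *search cost* $H$:

| Class | Condition | $H$ |
|---|---|---|
| Tilts | $\Delta\le s\le1/\sqrt2$ | $r\nu$ |
| All changes | $s\ge\Delta$ | $r\nu+\lambda^{-2}$ |

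**Delay.** An alarm time $T$ is *admissible* if $\mathbb ET\ge\gamma$ for every state sequence that stays in $S$. Its delay is Lorden's [2]:
$$\sup\ \operatorname{ess\,sup}\ \mathbb E\big[(T-\tau)^+\mid\text{history up to }\tau\big].$$
The supremum is over $\tau$, the earlier state process and the changes in the class. Let $D^\star$ be the infimum over admissible detectors, and $D^\star_{\rm na}$ the infimum over non-adaptive ones. Write $L=\log\gamma$.

**Theorem 2.1 (Detection boundary).** *There is an absolute constant $\gamma_0$ such that, for both classes and every $\gamma\ge\max\{\gamma_0,\nu^6\}$,*
$$D^\star\asymp H\log L+\nu\sqrt L+\frac{\nu L}{d},\qquad\qquad D^\star_{\rm na}\asymp HL .$$

Two cases with constant $\Delta$ illustrate the result.

- If the state has unit total variance, so that $\lambda=1/r$, and $\log\gamma\le r^2$, then adaptivity reduces the delay from $r^2\log\gamma$ to $r^2\log\log\gamma$.
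- Unit-norm probes and unit-variance factors correspond, after rescaling, to $\lambda=1/d$. For all changes, adaptivity reduces the delay from $d^2\log\gamma$ to $d^2\log\log\gamma+\log\gamma$.

## 3 Algorithm

**A matrix–vector product from scalar probes.** Let $\|v\|\le\sqrt d$, and let $U\in\mathbb R^{d\times p}$ satisfy $\|U\|\le\sqrt{d/p}$. The routine $\mathrm{Cross}(v,U,n)$ draws $n$ independent uniform sign vectors $\xi_t\in\{\pm1\}^p$. It probes $(v+U\xi_t)/2$ and returns
$$\frac2n\sum_t y_t^2\,\xi_t .$$
After the change, this estimates $U^\top Mv$, where $M=B'\Gamma B'^\top$.

**Trials.** A trial has a width $k$, a scale $h$ and a reference matrix $R\in\mathbb R^{d\times k}$. It draws a standard Gaussian $d\times k$ matrix $G$ and sets $F=\sqrt d\,QG/\|G\|$. A *cycle* consists of the following trials.

- For each integer $j\ge0$ with $2^j\Delta\le1$, one trial with $k=r$, $h=4^{-j}\nu$ and $R=B/\sqrt\lambda$.
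- For the class of all changes, one further trial with $k=\lceil1/\lambda\rceil$, $h=1/\lambda$ and $R=F$.

**Algorithm 1.** Repeat cycles with fresh randomness. For constants $C_0,C_1$ fixed in Appendix C, each trial uses
$$n=\lceil C_1kh\rceil,\qquad J=\lceil\log_2\min\{k,L\}\rceil,\qquad N=\lceil C_1h(k+\sqrt L+L/d)\rceil .$$

1. **Search.** Draw a uniform unit vector $z\in\mathbb R^k$. At most $J$ times, compute
$$x=\mathrm{Cross}(Rz,F/\sqrt k,n),\qquad z^+=\|x\|\,\mathrm{Cross}(Fx/\|x\|,R/\sqrt k,n).$$
If $z^\top z^+\ge\vartheta:=1/(64C_0h)$, keep $z$ and end the search. Otherwise replace $z$ by $z^+/\|z^+\|$.
2. **Aim.** Set $v=Rz$, $\widehat g=\mathrm{Cross}(v,Q,N)$ and $u=\sqrt d\,Q\widehat g/\|Q\widehat g\|$.
3. **Sign test.** Probe $(v+\xi_tu)/2$ with $N$ fresh scalar signs. Alarm if $\sum\xi_ty_t^2>(2L\sum y_t^4)^{1/2}$.
4. **Energy test.** Probe $u$ for $N$ rounds. Alarm if $\sum y_t^2>2N+3L$.

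Normalizing zero returns any unit vector of the relevant space. Each batch of probes is preceded by an equally long idle period, in which $u_t=0$. A search that ends early is padded with idle rounds, so the schedule is periodic. Idle rounds count toward the delay.

**Why a short search suffices.** A random $z$ has squared alignment about $1/k$ with the best reference. Each search step roughly doubles it. After $\log_2L$ steps, the remaining misalignment adds only $O(kh)$ probes to steps 2–4.

**Non-adaptive variant.** Each trial draws independent uniform unit vectors $z,x\in\mathbb R^k$. It runs only the sign test, with $v=Rz$, $u=Fx$ and $N=\lceil C_1khL\rceil$.

## 4 Delay guarantees

Theorem 2.1 is the combination of the next two results.

**Theorem 4.1 (Upper bounds).** *Let $L\ge e$. Algorithm 1 is admissible and has delay at most $C(H\log L+\nu\sqrt L+\nu L/d)$. Its non-adaptive variant is admissible and has delay at most $CHL$.*

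**Theorem 4.2 (Lower bounds).** *Let $\gamma\ge\max\{\gamma_0,\nu^6\}$. Every admissible detector has delay at least $c(H\log L+\nu\sqrt L+\nu L/d)$. Every non-adaptive one has delay at least $cHL$. Both bounds hold even when the states before the change are known to be i.i.d. $N(0,\lambda BB^\top)$.*

**Proof sketch.** Draw the change at random, and let $I_t$ be the mutual information between it and the first $t$ observations. A probe can be well aligned only if $I_t$ is large. A log-Sobolev inequality shows that $I_t$ can grow quickly only if probes are well aligned. Together these give $1+I_t\le e^{Ct/H}$. Outside an event of small probability, each probe supplies evidence $O((1+I_t)^2/H)$, and an alarm needs evidence of order $L$. Full proofs are in Appendix C.

**Theorem 4.3 (Exact constant).** *Let $r=1$. Consider the changes $\theta_t=(\sqrt\lambda B+\sqrt\mu\,b)\zeta_t$, where the $\zeta_t$ are i.i.d. $N(0,1)$, the values $\lambda,\mu$ are known, and $b\perp S$ is an unknown unit vector. Along any sequence of parameters with*
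$$\mu\to0,\qquad\lambda d\to\infty,\qquad\mu^2L\to\infty,\qquad L/d^2\to0,$$
*the minimax delay is $(4+o(1))\sqrt{L}/\mu$.*

**Corollary 4.4 (Estimated subspace).** *Suppose the states before the change satisfy only $\|Q\theta_t\|^2\le c/(dH)$, for a small enough $c$. Algorithm 1, run with $\gamma^4$ in place of $\gamma$, still has mean time to false alarm at least $\gamma$. Its delay has the same order.*

**Scope of the bounds.** The hard tilts preserve the rank. When $\lambda\ge\Delta^2/r$, the two values of $H$ have the same order, so Theorem 2.1 also holds for the fixed-rank class $\{r'=r,\ s\ge\Delta\}$ of [1]. Subsampling at a fixed period preserves our assumptions, so exploitation rounds can be placed between probes.

The iterated logarithm is specific to false alarms. For every admissible detector and every $n\le\sqrt\gamma$, some change satisfies
$$\Pr(T>\tau+n\mid T>\tau)\ \ge\ \tfrac12e^{-Cn/H}-2\gamma^{-1/2}.\tag{1}$$
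Thus a small probability $\beta\ge\gamma^{-1/2}$ of a late alarm still costs order $H\log(1/\beta)$ probes.

## 5 Conclusion

The minimax delay is the sum of a search term in $\log\log\gamma$, an aiming term in $\sqrt{\log\gamma}$, and the classical term in $\log\gamma$. The classical term is divided by the dimension and dominates only when $\log\gamma\gtrsim d^2$. Below that level, adaptive probing makes protection against false alarms much cheaper than any non-adaptive design can.

## References

[1] H. Khosravi, X. Huo. Catching a moving subspace: low-rank bandits beyond stationarity. arXiv:2605.20269.

[2] G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 1971.

[3] T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory*, 1998.

[4] A. Gopalan, B. Lakshminarayanan, V. Saligrama. Bandit quickest changepoint detection. NeurIPS, 2021.

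[5] V. Veeravalli, G. Fellouris, G. Moustakides. Quickest change detection with controlled sensing. arXiv:2310.17223.

[6] P. Liu, J. Guo, Z. Wang, X. Zhang, N. Chen. FAST: functional adaptive sensing and testing for quickest change detection. arXiv:2611.22581.

[7] L. Xie, Y. Xie, G. Moustakides. Sequential subspace change-point detection. arXiv:1811.03936.

[8] Y. Xie, L. Seversky. Sequential low-rank change detection. arXiv:1610.00732.

[9] E. Arias-Castro. Detecting a vector based on linear measurements. arXiv:1112.6235.

[10] R. Castro, G. Lugosi, P.-A. Savalle. Detection of correlations with adaptive sensing. arXiv:1311.5366.

[11] M. Hardt, E. Price. The noisy power method. NeurIPS, 2014.

[12] B. Huang et al. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.

[13] A. Saad-Falcon, B. Ancelin, J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. arXiv:2505.10882.

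[14] D. Needell, W. Swartworth, D. Woodruff. Testing positive semidefiniteness using linear measurements. arXiv:2204.03782.

[15] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[16] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[17] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.

[18] A. Kolmogorov, Yu. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.*, 1960.

[19] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[20] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

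## Appendix A. Limitations and extensions

We assume Gaussian noise of known variance and an accurately known current subspace. The detector of [1] does not need that subspace, and our bounds do not include the cost of learning it. Our constants depend on $\kappa$, which controls both conditioning and mixing, so they do not capture any benefit of very slow dynamics. For the fixed-rank class with $\lambda\ll\Delta^2/r$, we only place the delay between those of the two classes in Theorem 2.1. We report no experiments.

## Appendix B. Comparison with prior work

| Work | Observations | Delay result |
|---|---|---|
| [1] | Isotropic scalar probes | Order $d^4$ times a logarithm, with high probability |
| [7, 8] | Full vectors or non-adaptive sketches | Analyses of particular detectors |
| [5] | Adaptive; finitely many actions and changes | First-order optimum in $\log\gamma$, as $\gamma\to\infty$ |
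| Theorem 2.1 | Non-adaptive scalar probes | $\Theta(H\log\gamma)$ |
| Theorem 2.1 | Adaptive scalar probes | $\Theta(H\log\log\gamma+\nu\sqrt{\log\gamma}+\nu d^{-1}\log\gamma)$ |

## Appendix C. Proofs

Section C.1 collects standard facts. Section C.2 analyzes one trial, and C.3 derives the upper bounds. Section C.4 bounds the growth of information, and C.5 derives the lower bounds. Section C.6 computes the exact constant.

### C.1 Preliminaries and notation

**(F1)** The correlation between square-integrable functions of two jointly Gaussian vectors is at most their largest canonical correlation [18].

**(F2)** $\Pr(\chi^2_m>m+2\sqrt{mL}+2L)\le e^{-L}$ [19].

**(F3)** For $p\ge2$, a smooth positive density $f$ relative to the uniform law on the unit sphere of $\mathbb R^p$ satisfies
$$\int f\log f\le\frac1{2(p-1)}\int f\,\|\nabla\log f\|^2 .$$
On a product of spheres, the bound holds with one such term for each factor [20, Ch. 5].

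**(F4)** If $b$ is uniform on that sphere and $0\le2\alpha\|u\|^2<p$, then $\mathbb Ee^{\alpha(u^\top b)^2}\le(1-2\alpha\|u\|^2/p)^{-1/2}$. This follows by comparing even moments with those of a Gaussian.

Write $V(u)=u^\top Mu$, and note that $\operatorname{tr}M\le2\kappa$. The matrix $\widetilde A=\Gamma^{-1/2}A\Gamma^{1/2}$ satisfies
$$\widetilde A\widetilde A^\top=I-\Gamma^{-1/2}\operatorname{Cov}(\eta_t)\Gamma^{-1/2}\preceq\rho^2I,\qquad\rho^2:=1-1/\kappa .$$
By (F1), functions of states $j$ steps apart have correlation at most $\rho^j$. Since $(1+\rho)/(1-\rho)\le4\kappa$, on a stationary path with fresh signs and noise,
$$\operatorname{Var}\sum_{t=1}^mf(\theta_t,\xi_t,\varepsilon_t)\le4\kappa m\operatorname{Var}f(\theta_1,\xi_1,\varepsilon_1).\tag{2}$$

### C.2 Analysis of one trial

In this subsection, $c$ and $C$ do not depend on $C_1$, which is chosen large at the end. Put $K=F^\top MR/\sqrt k$. Call a trial *matched* if
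$$\|R^\top MR\|,\ \|F^\top MF\|\le C_0,\qquad\frac1{C_0h}\le\|K\|^2\le\frac{C_0}h,\qquad\|Kz\|^2\le C_0\|QMRz\|^2\ \ \forall z .$$

**Lemma C.1.** *There is $C_0=C_0(\kappa)\ge\max\{10,2\kappa\}$ with the following property. For every change in the class, some fixed trial of the cycle is matched with probability at least $1/2$.*

*Proof.* Every trial has $r\le k\le d$ and $k\lambda\le2$. The space $E=\operatorname{range}(QB')$ has dimension at most $2k$. Fix a unit vector $e\in E$.

A standard Gaussian $m\times m'$ matrix has expected norm at most $\sqrt m+\sqrt{m'}$. By Markov's inequality and chi-square lower tails, with probability at least $1/2$ we have $\|G\|\asymp\sqrt d$ and
$$\|F^\top x\|^2\le Ck\|x\|^2\quad(x\in E),\qquad\|F^\top e\|^2\ge ck .$$
Since $F=QF$, this gives $\|F^\top MF\|\le C\lambda k\le C$. It also gives the last matching condition, because $QMRz\in E$.

Suppose $s\le1/\sqrt2$, and take the trial with $2^j\Delta\le s<2^{j+1}\Delta$. Then $\|R^\top MR\|\le\kappa$, and $B'^\top BB^\top B'\succeq I/2$. Hence
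$$\tfrac12\lambda\,QB'B'^\top Q\preceq(QMR)(QMR)^\top\preceq\kappa^2\lambda\,QB'B'^\top Q .$$
Thus $\|QMR\|^2\asymp\lambda s^2\asymp1/h$. Choosing $e$ as a top left singular vector of $QMR$ gives $\|K\|^2\asymp1/h$.

Suppose $s>1/\sqrt2$, and take the trial with $R=F$. Choose $e$ as a top left singular vector of $QB'$. Then $\|F^\top MF\|\asymp\lambda k\asymp1$, so $\|K\|^2\asymp1/k\asymp1/h$. ∎

The next three lemmas concern an *ideal* trial, in which the batches see independent stationary state paths. We remove this idealization in C.3.

**Lemma C.2.** *If $V(v)\le C_0$ and $\operatorname{tr}(U^\top MU)\le C_0$, then $\mathrm{Cross}(v,U,m)$ has mean $U^\top Mv$ and covariance at most $(C/m)I$.*

*Proof.* Given $\xi$, the observation is centered Gaussian with variance $1+V(v+U\xi)/4$. The part of this variance that is odd in $\xi$ equals $\xi^\top U^\top Mv/2$, which gives the mean.

The Khintchine and Minkowski inequalities give $\mathbb EV(U\xi)^4\le C(\operatorname{tr}U^\top MU)^4$, so $\mathbb Ey^8\le C$. By Cauchy–Schwarz, $\mathbb E[y^4(a^\top\xi)^2]\le C\|a\|^2$ for every $a$. Now apply (2). ∎

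In a matched trial, Lemma C.2 applies to every call in steps 1 and 2.

**Lemma C.3.** *In a matched ideal trial, with probability at least $1/2$, the search returns $z$ with*
$$\|QMRz\|^2\ge\frac ch\min\{1,L/k\}.$$

*Proof.* Let $\Lambda=\|K\|^2$, and let $a$ be a top unit eigenvector of $K^\top K$. The threshold satisfies $c\Lambda\le\vartheta\le\Lambda/64$. Write the output of step $j$ as $z_j^+=K^\top Kz_j+e_j$.

Apply Lemma C.2 to both calls. Given the past, $e_j$ is centered, and
$$\operatorname{Cov}(e_j)\preceq\frac Cn\big(\Lambda+\mathbb E\|x\|^2\big)I\preceq\frac Cn\Big(\Lambda+\frac kn\Big)I\preceq\frac{\epsilon\Lambda^2}kI,\qquad\epsilon:=C/C_1 .$$

Put $\phi_j=(a^\top z_j)^{-2}\ge1$. Call step $j$ *accurate* if
$$|z_j^\top e_j|\le\vartheta/2\qquad\text{and}\qquad|a^\top e_j|\le\Lambda|a^\top z_j|/2 .$$
By Chebyshev's inequality, it is inaccurate with conditional probability at most $C\epsilon\phi_j/k$.

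If an accurate step ends the search, then $\|Kz_j\|^2\ge\vartheta/2\ge c/h$. If it does not, then $\|Kz_j\|^2\le\Lambda/32$, so $\|K^\top Kz_j\|^2\le\Lambda^2/32$. In that case
$$\phi_{j+1}=\frac{\|z_j^+\|^2}{(a^\top z_j^+)^2}\le\phi_j\Big(\frac14+\frac{8\|e_j\|^2}{\Lambda^2}\Big).$$

Let $\widetilde\phi_j=\phi_j$ if all earlier steps were accurate and did not end the search, and let $\widetilde\phi_j=0$ otherwise. For $\epsilon\le1/32$, induction gives
$$\mathbb E[\widetilde\phi_j\mid z_0]\le2^{-j}\phi_0 .$$

With probability at least $0.9$, the uniform start has $\phi_0\le Ck$. Given such a start, the probability of an inaccurate step is at most $\sum_jC\epsilon2^{-j}\le0.1$ for large $C_1$. By Markov's inequality, $\widetilde\phi_J\le10\cdot2^{-J}\phi_0$ with probability at least $0.9$.

On these events, a search that never meets the threshold ends with
$$\|Kz_J\|^2\ge\Lambda/\phi_J\ge c2^J/(kh).$$
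Finally, use $2^J\ge\min\{k,L\}$ and the last matching condition. ∎

**Lemma C.4.** *Given the conclusion of Lemma C.3, the trial raises an alarm with probability at least $0.8$.*

*Proof.* Let $g=QMv$. Considering $k\le L$ and $k>L$ separately, the choice of $N$ gives
$$N\|g\|^2\ge cC_1(\sqrt L+L/d).$$
By Lemma C.2, with probability at least $0.9$,
$$g^\top\widehat g\ge\|g\|^2/2,\qquad\|\widehat g\|^2\le2\|g\|^2+Cd/N .$$
Then $\chi:=u^\top Mv=u^\top g$ is positive, and
$$N\chi^2\ge c\min\{dN\|g\|^2,\ (N\|g\|^2)^2\}\ge cC_1L .\tag{3}$$

Suppose $V(u)\le C_0$. By Lemma C.2 with $U=u$, the sum $\sum\xi_ty_t^2$ has mean $N\chi/2\ge c\sqrt{C_1NL}$ and variance at most $CN$. Also $\mathbb E\sum y_t^4\le CN$. For large $C_1$, the sign test fires with probability at least $0.9$.

Suppose $V(u)>C_0\ge10$. Cauchy–Schwarz gives $V(u)\ge\chi^2/C_0$, so (3) yields $NV(u)\ge12L$ for large $C_1$. Hence $NV(u)/2>2N+3L$. The energy statistic has mean $N(1+V(u))$. By (2), it exceeds half its mean with probability at least $1-32\kappa/N\ge0.9$. ∎

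### C.3 Proofs of Theorem 4.1 and Corollary 4.4

**False alarms.** Fix a state sequence in $S$, and condition on everything before a test. Since $u\perp S$, the observations in the sign test do not depend on its signs. Hoeffding's inequality bounds its alarm probability by $e^{-L}$.

The energy statistic is $\chi^2_N$, so (F2) gives the same bound. The number of tests up to the first alarm therefore dominates a geometric variable with mean $\gamma$.

**Dependence within a trial.** By Lemmas C.1–C.4, the trial chosen in Lemma C.1 succeeds with probability at least $0.2$ when it is ideal.

That trial has at most $2J+3\le5k$ batches, separated by gaps of at least $n\ge C_1k$ rounds. For $m\ge n$ and large $C_1$, states $m$ rounds apart have mutual information
$$-\tfrac12\log\det\big(I-\widetilde A^m(\widetilde A^m)^\top\big)\le2r\rho^{2n}.$$
By the Markov property, the divergence of the joint law of the batch paths from the product of their laws is at most $10k^2\rho^{2C_1k}$. For large $C_1$, Pinsker's inequality bounds the total variation by $0.05$. The real trial thus succeeds with probability at least $0.15$.

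**Dependence between cycles.** Let $Z_i$ collect the states, noise and randomization in the batches of this trial, in the $i$th full cycle after $\tau$. The $Z_i$ form a stationary Markov chain independent of the history up to $\tau$. By (F1), its transition operator $\mathcal P$ differs from the expectation operator by at most $\rho^n\le0.05$ in $L^2$ operator norm.

Let $f$ be the indicator of failure, viewed also as a multiplication operator. Then $\|f\mathcal Pf\|\le\mathbb Ef+0.05\le0.9$. The probability of $m$ consecutive failures is
$$\langle f,(f\mathcal Pf)^{m-1}f\rangle\le0.9^{m-1}.$$
The delay is therefore at most a constant times the length of a cycle.

A trial takes at most $Ch(k\log L+\sqrt L+L/d)$ rounds. Summing over $h=4^{-j}\nu$, and over the further trial when it is present, proves the adaptive bound.

**Non-adaptive variant.** In a matched trial, $V(u),V(v)\le C_0$. With probability at least $0.4$, independent uniform $x,z$ satisfy $x^\top Kz\ge c\|K\|/k$. Then
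$$\chi=\sqrt k\,x^\top Kz\ge c/\sqrt{kh},$$
so $N\chi^2\ge cC_1L$. The sign-test argument of Lemma C.4 gives success probability at least $0.5\cdot0.4\cdot0.9>0.15$. The argument between cycles is unchanged, and a cycle has length at most $CHL$. ∎

**Proof of Corollary 4.4.** Put $L'=4L$. Each test has $N\le CHL'$. Replacing the states during a test by their projections on $S$ shifts the observation means by a vector of squared norm at most $Nd\cdot c/(dH)\le L'/2$.

The likelihood ratio therefore has second moment at most $e^{L'/2}$ under the projected law. By Cauchy–Schwarz, the test fires with probability at most $(e^{-L'}e^{L'/2})^{1/2}=1/\gamma$. ∎

### C.4 Growth of information

**Hard instances.** Let $\widetilde B=[B\ \ 0]\in\mathbb R^{d\times(r+1)}$, and let $\zeta_t$ be i.i.d. $N(0,I_{r+1})$. Take
$$\theta_t=\sqrt\lambda\widetilde B\zeta_t\quad(t\le\tau),\qquad\theta_t=(\sqrt\lambda\widetilde B+\sqrt\mu\,ba^\top)\zeta_t\quad(t>\tau).$$
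Here $b$ is a uniform unit vector in $S^\perp$. Independently, choose $a$ in one of two ways.

- *Tilt of width $k\in\{1,r\}$.* Take $a$ uniform on the unit sphere of $\operatorname{span}(e_1,\dots,e_k)$, except that $a=e_1$ if $k=1$. Put $\mu=\lambda\Delta^2/(1-\Delta^2)\asymp1/\nu$ and $\omega=1/k$. Then $r'=r$, $s=\Delta$ and $\lambda I\preceq\Gamma\preceq\frac43\lambda I$.
- *New factor.* Take $a=e_{r+1}$ and $\mu=\omega=\lambda$. Then $r'=r+1$, $s=1$ and $\Gamma=\lambda I$.

In every case $\mu\le\omega$. Each class contains one of these families with $1/(\mu\omega)\asymp H$.

**Moving the change to time zero.** This step follows Lai [3]. Fix an admissible detector with delay $D$, and an integer $1\le n<\gamma/2$. Write $\Pr_0$ for the law without a change.

Some $\tau$ has $\Pr_0(T>\tau)>0$ and $\Pr_0(T\le\tau+n\mid T>\tau)\le2n/\gamma$. Otherwise $\Pr_0(T>jn)\le(1-2n/\gamma)^j$ for all $j$, which gives $\mathbb E_0T\le\gamma/2$.

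Condition on $T>\tau$ and restart the clock. Treat the earlier history and all randomization as a seed, which is independent of $(a,b)$. Then
$$\Pr\nolimits_0(T\le n)\le2n/\gamma,\qquad\mathbb ET\le D .\tag{4}$$
Unsubscripted probabilities refer to the random change. After the alarm, set $u_t=0$. When proving the non-adaptive bound, keep the planned probes instead.

**Notation.** Put
$$v_t=\sqrt\lambda\widetilde B^\top u_t,\quad X_t=b^\top u_t,\quad Y_t=\frac{a^\top v_t}{\|v_t\|},\quad x_t=\mu X_t^2,\quad\Xi_t=X_t^2+\frac{Y_t^2}\omega ,$$
with $Y_t=0$ if $v_t=0$. For a new factor, $Y_t=0$ always.

Given the past and $(a,b)$, the observation is centered Gaussian. Its variances with and without the change are
$$W_t=1+\|v_t+\sqrt\mu X_ta\|^2,\qquad W_t^0=1+\|v_t\|^2 .$$
By the triangle inequality,
$$\big|\sqrt{W_t}-\sqrt{W_t^0}\big|\le\sqrt{x_t}.\tag{5}$$
Let $\mathrm{kl}_t=\mathrm{KL}(N(0,W_t)\,\|\,N(0,W_t^0))$.

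Let $\ell_t(a,b)$ be the likelihood of the first $t$ observations given the seed, and let $\bar\ell_t$ be its prior average. Define $i_t=\log(\ell_t/\bar\ell_t)$ and $I_t=\mathbb Ei_t$. Martingales below refer to the filtration that also contains $(a,b)$.

**Lemma C.5.**

*(a) $\mathbb E\Xi_t\le4(1+I_{t-1})$. For $m\ge1$, $\ \mathbb E[\Xi_t^2\mathbf 1\{i_{t-1}\le m\}]\le Cm^2$.*

*(b) Both $\mathrm{kl}_t$ and the reverse divergence are at most $\min\{2x_t,\ 5\mu\omega\Xi_t^2\}$.*

*(c) $1+I_n\le e^{52\mu\omega n}$. If $a$ is deterministic, then also*
$$I_n\le\frac{d\mu}{d-r-1}\sum_{t\le n}\mathbb E\frac{W_t-1}{W_t^2}\le\frac{\mu n}2 .\tag{6}$$

*Proof.* (a) Weighting by $e^{-i_{t-1}}$ makes $(a,b)$ independent of $u_t$, with its prior law. By (F4) and $d-r\ge3d/4$,
$$\mathbb E\exp(\Xi_t/4-i_{t-1})\le\sqrt3\cdot\sqrt2<e .$$
(For a tilt of width one, the second factor bounds $e^{1/4}$.) Jensen's inequality gives the first claim. For the second, on $\{i_{t-1}\le m\}$ we have $\Xi_t\le4m+(\Xi_t-4i_{t-1})^+$. The display bounds the second moment of the last term.

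(b) Drop the index $t$. The two divergences sum to $(W-W^0)^2/(2WW^0)$, and $W,W^0\ge1$. By (5), $(W-W^0)^2\le2x(W+W^0)$, which gives the bound $2x$. Expanding $W$ gives $(W-W^0)^2\le8x\|v\|^2Y^2+2x^2$. The sum is therefore also at most $4xY^2+x^2\le5\mu\omega\Xi^2$.

(c) For a fixed history, the probes do not depend on $(a,b)$. Hence
$$\nabla\log\ell_n=\sum_{t\le n}\frac{\nabla W_t}{2W_t}\Big(\frac{y_t^2}{W_t}-1\Big).$$
The summands are martingale differences, so for the spherical gradient in either $a$ or $b$,
$$\mathbb E\|\nabla\log\ell_n\|^2=\sum_{t\le n}\mathbb E\frac{\|\nabla W_t\|^2}{2W_t^2}.$$

Put $\beta_t=a^\top v_t+\sqrt\mu X_t$. The vector $v_t+\sqrt\mu X_ta$ has squared norm $W_t-1$. Its component along $a$ is $\beta_t$, and its component orthogonal to $a$ agrees with that of $v_t$. Therefore
$$\beta_t^2\le W_t-1,\qquad\|\nabla_bW_t\|^2\le4\mu d\beta_t^2,\qquad\|\nabla_aW_t\|^2\le4x_t(W_t-1).$$
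Apply (F3) to the posterior density $\ell_n/\bar\ell_n$ and average over histories:
$$I_n\le\sum_{t\le n}\mathbb E\Big[\frac{d\mu}{d-r-1}\,\frac{\beta_t^2}{W_t^2}+\frac{x_t}{k-1}\,\frac{W_t-1}{W_t^2}\Big].$$
The second term is absent when $a$ is deterministic. Since $d/(d-r-1)\le2$ and $(W-1)/W^2\le1/4$, this proves (6).

In general, $\beta_t^2\le2\|v_t\|^2Y_t^2+2x_t$ and $\|v_t\|^2\le2W_t+2x_t$. Hence
$$\beta_t^2/W_t^2\le4Y_t^2+6x_t\le6\omega\Xi_t .$$
The second term, when present, is at most $\mu\omega\Xi_t$. By (a),
$$I_n\le13\mu\omega\sum_{t\le n}\mathbb E\Xi_t\le52\mu\omega\sum_{t\le n}(1+I_{t-1}).$$
Induction from $I_0=0$ finishes the proof. ∎

### C.5 Proofs of Theorem 4.2 and inequality (1)

Take $n=\lceil4D\rceil\le5D$. If $n>\sqrt\gamma$, then $n\ge\nu^2\gamma^{1/6}\ge cHL$, because $H\le\nu^2$. This implies all the claimed bounds. So assume $n\le\sqrt\gamma$.

**An alarm needs evidence.** Let $\mathcal L_t$ be the log-likelihood ratio of the change $(a,b)$ against no change. By (4), $\Pr(T\le n)\ge3/4$. For large $\gamma_0$,
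$$\Pr(T\le n,\ \mathcal L_n\le L/4)\le e^{L/4}\cdot2n/\gamma\le1/4 .$$
Thus $\Pr(\mathcal L_n>L/4)\ge1/2$.

Let $\sigma\le n$ be any stopping time with $\Pr(\sigma<n)\le1/4$. Then $\mathbb E\mathcal L_\sigma^+\ge L/16$, while $\mathbb E\mathcal L_\sigma^-\le\mathbb Ee^{-\mathcal L_\sigma}=1$. For $L\ge32$ we obtain
$$\mathbb E\sum_{t\le\sigma}\mathrm{kl}_t=\mathbb E\mathcal L_\sigma\ge L/32 .\tag{7}$$

**The terms $\nu\sqrt L$ and $\nu L/d$.** Use a tilt of width one and $\sigma=n$. Lemma C.5 and $X_t^2\le d$ give
$$L/32\le2\mu n\min\{d,\ 4+2\mu n\}.$$
Hence $\mu n\ge c\max\{L/d,\sqrt L\}$.

**The term $H\log L$.** Use the family with $1/(\mu\omega)\asymp H$. The process $e^{-i_t}$ is a martingale with mean one. So $i_t$ is a submartingale with $\mathbb Ei_n^+\le I_n+1$.

Put $m=4(1+I_n)$ and $\sigma=n\wedge\min\{t:i_t>m\}$. Doob's inequality gives $\Pr(\sigma<n)\le1/4$. For $t\le\sigma$ we have $i_{t-1}\le m$. By (7) and Lemma C.5,
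$$L/32\le5\mu\omega\sum_{t\le n}\mathbb E[\Xi_t^2\mathbf 1\{i_{t-1}\le m\}]\le C\mu\omega n\,e^{104\mu\omega n}.$$
Therefore $n\ge cH\log L$.

**Non-adaptive probes.** Use the same family. The probes are independent of $(a,b)$, so (F4) gives $\mathbb E\Xi_t^2\le C$. With $\sigma=n$, inequality (7) yields $L\le C\mu\omega n$. Hence $n\ge cHL$.

**Inequality (1).** Apply (4) with the given $n$ and the same family. Under $\Pr_0$, even adaptive probes are independent of $(a,b)$. By Lemma C.5(b), the joint laws of $(a,b)$ and the history up to time $n$ satisfy $\mathrm{KL}(\Pr_0\|\Pr)\le Cn/H$. The Bretagnolle–Huber inequality gives
$$\Pr\nolimits_0(T\le n)+\Pr(T>n)\ge\tfrac12e^{-\mathrm{KL}(\Pr_0\|\Pr)} .$$
Some $(a,b)$ attains at least the prior average of $\Pr(T>n)$, which proves (1). ∎

### C.6 Proof of Theorem 4.3

Put $q=\sqrt L/\mu$ and $\bar x=\mu\sqrt L$. Then $q\bar x=L$, both $q$ and $\bar x$ tend to infinity, and $\log q=o(\sqrt L)$. Fix a small $\epsilon>0$.

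**Lower bound.** Use the tilt of width one with the given $\mu$. We may assume $D\le4q$. Apply (4) with $n=\lceil q/\epsilon\rceil$.

Call a time $t\le T\wedge n$ *quiet* if $W_t\le\sqrt{\bar x}$, and *loud* otherwise. Let $N_{\rm q}$ and $N_{\rm l}$ count these times. A loud time has $(W_t-1)/W_t^2\le\bar x^{-1/2}$, so (6) gives
$$I_n\le\mu\,\mathbb EN_{\rm q}/4+o(\sqrt L).$$

Weighting by $e^{-i_n}$ and using (F4) for each probe gives
$$\mathbb E\exp\Big(\frac{\max_{t\le n}X_t^2}{2+\epsilon}-i_n\Big)\le C_\epsilon n .$$
By Jensen's inequality, $x^*=\max_{t\le n}x_t$ satisfies
$$\frac{\mathbb Ex^*}{\bar x}\le(1+\epsilon)\frac{\mathbb EN_{\rm q}}{2q}+o(1)\le3 .\tag{8}$$
Thus the event $\mathcal E=\{T\le n,\ x^*\le\bar x/\epsilon\}$ has probability at least $1-7\epsilon$.

With $\psi_t=W_t/W_t^0$, we have
$$\mathcal L_n=\sum_{t\le n}\mathrm{kl}_t+\frac12\sum_{t\le n}(\psi_t-1)\Big(\frac{y_t^2}{W_t}-1\Big),\qquad\mathrm{kl}_t=\frac{\psi_t-1-\log\psi_t}2 .$$
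By (5), both $\psi_t$ and $1/\psi_t$ are at most $(1+\sqrt{x_t})^2$. Also $\psi_t\le W_t$. On $\mathcal E$, quiet times therefore have $\mathrm{kl}_t=o(\bar x)$, and loud times have $\mathrm{kl}_t\le x^*/2+o(\bar x)$.

On $\mathcal E$, the second sum agrees with its restriction to times with $x_t\le\bar x/\epsilon$. That restriction is a martingale with variance $O(n\bar x^2)=o(L^2)$. Hence on $\mathcal E$,
$$\mathcal L_n\le N_{\rm l}x^*/2+o_P(L).$$

By (4), $\Pr(T\le n,\ \mathcal L_n\le(1-\epsilon/2)L)\le2n\gamma^{-\epsilon/2}\to0$. So with probability at least $1-8\epsilon$ we have $N_{\rm l}x^*\ge2(1-\epsilon)L$. On that event, the AM–GM inequality gives
$$N_{\rm l}+2q\,x^*/\bar x\ge4q\sqrt{1-\epsilon}.$$
Take expectations, and use (8) together with $N_{\rm q}+N_{\rm l}\le T$:
$$(1+\epsilon)D+o(q)\ge4q(1-8\epsilon)\sqrt{1-\epsilon}.$$

**Upper bound: the detector.** Take $\epsilon=1/p$ for an integer $p\ge24$. Put $\ell=\lceil2q/p^2\rceil$ and $m=p^2\ell\sim2q$. A *learning probe* is
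$$B/\sqrt\lambda+\sqrt{1-1/(\lambda d)}\;Q\xi_t,$$
with $\xi_t$ uniform in $\{\pm1\}^d$. Its norm is at most $\sqrt d$.

After every $p\ell$ learning probes, form $g=Q\sum(y_t^2-2)\xi_t$ over the last $m$ of them, or over all of them if there are fewer. Then start a *run*, which probes $u=\sqrt d\,g/\|g\|$ in blocks of length $\ell$.

Block $j$ passes if its average of $y_t^2$ is at least $(1-\epsilon-j\epsilon^3)\bar x$. At the first failure, return to learning. After $p^2+4p$ passes, raise the alarm.

**False alarms.** An alarm requires total energy at least $2L(1+4\epsilon)(1-3\epsilon)\ge(2+\epsilon)L$ from $O(q)=o(L)$ observations. Without a change, these observations are pure noise. By (F2), far enough along the sequence, each run raises an alarm with probability at most $1/\gamma$. The detector is therefore admissible.

**Quality of the probe.** After the change, the vectors $(y_t^2-2)\xi_t$ are i.i.d. with mean $(2+o(1))\sqrt\mu\,b$ and covariance at most $CI$. Their squared norm has mean $(8+o(1))d$ and second moment $O(d^2)$.

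The centered sum of $m$ of them thus has squared norm of mean at most $(8+o(1))md$ and variance $O(md^2+m^2d)$. Also $m\mu\sim2\sqrt L$, which tends to infinity and is $o(d)$. By Chebyshev's inequality, a window of post-change probes satisfies
$$b^\top g=(2+o_P(1))m\sqrt\mu,\qquad\|g\|^2\le(8+o_P(1))md .$$
Consequently,
$$\mu(b^\top u)^2\ge(1-o_P(1))\,m\mu^2/2=(1-o_P(1))\,\bar x .\tag{9}$$

**Delay.** Condition on any history up to a time $t_0\ge\tau$. A block begun after $t_0$ has average energy $(1+\mu(b^\top u)^2)\chi^2_\ell/\ell$. With probability $1-o(1)$, the factor $\chi^2_\ell/\ell$ is within $\epsilon^3/4$ of one in each of the next $3p^2$ blocks.

The thresholds decrease by $\epsilon^3\bar x$ per block. On this event, a run that passes one new block therefore passes all its later blocks. The run in progress either ends within $2\ell$ probes or reaches an alarm. Each later run either ends after one block or reaches an alarm.

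After at most $p+1$ stretches of learning, the window lies entirely after $t_0$. By (9), the next run then passes with probability $1-o(1)$. So an alarm occurs within
$$2\ell+(p+1)^2\ell+(p^2+4p)\ell=(4+O(\epsilon)+o(1))\,q$$
probes, with probability $1-o(1)$, uniformly over the history and $b$. Repeating the argument after each failure bounds the expected delay by $(4+O(\epsilon)+o(1))q$.

Letting $\epsilon\to0$ in both bounds proves the theorem. ∎
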